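\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Yildirim}{Y{\i}ld{\i}r{\i}m}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\title{On the Exactness Threshold of SDP-RLT Relaxations of Gaussian Quadratic Programs with Box Constraints}
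\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadratic program with box constraints asks for the minimum of $\frac12x^TQx+c^Tx$ over $[-1,1]^n$. We study the exactness of its SDP-RLT relaxation on large Gaussian instances. In our model, $Q$ is $\lambda I$ plus a matrix from the Gaussian orthogonal ensemble with limiting spectrum $[-2,2]$, and $c$ is an independent vector with independent $N(0,\sigma^2)$ entries. The parameters $\lambda\in\R$ and $\sigma>0$ are fixed as $n\to\infty$. We find an explicit threshold $\lambda_c(\sigma)\in(0,2)$ for which the following statements hold with exponentially small failure probability. If $\lambda>\lambda_c(\sigma)$, the relaxation is exact. This range includes instances with a linear number of negative eigenvalues. If $\lambda<\lambda_c(\sigma)$, the relaxation has a gap of order $n$. We also determine the limit of the normalized SDP-RLT bound for all $\lambda$ and $\sigma$. Neither the threshold nor this limit changes if the off-diagonal RLT constraints are removed, or if all valid inequalities involving $o(n)$ variables are added.
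\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Quadratic programming with box constraints, Semidefinite relaxation, Reformulation-linearization technique, Random instances, Phase transition}

\medskip
\noindent{\bf AMS Subject Classification:} 90C20, 90C22, 90C26, 60B20

\section{Introduction}\label{sec:intro}

Given a symmetric matrix $Q\in\cS^n$ and a vector $c\in\R^n$, the quadratic program with box constraints is
\[
\textrm{(BoxQP)}\quad \ell^*=\min_{x\in F}q(x),\qquad q(x)=\tfrac12x^TQx+c^Tx,\qquad F=[-1,1]^n.
\]
The problem is NP-hard, and methods for solving it globally rely on convex relaxations. It is often stated over $[0,1]^n$. An affine change of variables converts one form into the other and preserves every relaxation considered below.

\subsection{The SDP-RLT Relaxation and Its Strengthenings}

Let $X\in\cS^n$ stand for $xx^T$. Multiplying two bound constraints gives the RLT (Reformulation-Linearization Technique) inequalities~\cite{McCormick}
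\begin{equation}\label{eq:rlt}
1+s x_i+s'x_j+ss'X_{ij}\ge0,\qquad s,s'\in\{-1,1\},\quad 1\le i\le j\le n.
\end{equation}
The RLT bound $\ell^*_R$ is the minimum of $\frac12\langle Q,X\rangle+c^Tx$ subject to \eqref{eq:rlt}. The SDP-RLT bound $\ell^*_{RS}$ is obtained by also requiring $X-xx^T\succeq0$.

We place this bound in a family of relaxations. For $1\le k\le n$, let $\cF_k$ be the set of all $(x,X)$ such that $X-xx^T\succeq0$ and
\[
(x_S,X_{SS})\in\conv\{(y,yy^T):y\in[-1,1]^S\}\quad\text{for all }S\subseteq\{1,\dots,n\}\text{ with }|S|\le k,
\]
and define
\[
\textrm{(R$_k$)}\quad \ell^*_k=\min\left\{\tfrac12\langle Q,X\rangle+c^Tx:(x,X)\in\cF_k\right\}.
\]
Thus (R$_k$) contains the semidefinite constraint and every valid inequality that involves at most $k$ of the original variables. The relaxation (R$_1$) is the Shor relaxation~\cite{Shor}, with constraints $X-xx^T\succeq0$ and $X_{ii}\le1$. By a theorem of Anstreicher and Burer~\cite{AB}, (R$_2$) is the SDP-RLT relaxation. The relaxation (R$_3$) includes the triangle inequalities and their extensions~\cite{BL,AP}. We have
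\begin{equation}\label{eq:chain}
\ell^*_1\le\ell^*_{RS}=\ell^*_2\le\ell^*_3\le\dots\le\ell^*_n=\ell^*.
\end{equation}
A relaxation is \emph{exact} on an instance if its optimal value equals $\ell^*$.

\subsection{Motivation and Contributions}

Qiu and \Yildirim~\cite{QY} described the set of instances with an exact SDP-RLT relaxation in terms of dual certificates. Their algorithms produce such an instance by choosing an optimal solution and a certificate first and computing $(Q,c)$ afterwards. They also asked how to generate general instances with an inexact SDP-RLT relaxation.

Their description does not tell us whether a large nonconvex instance is likely to have a certificate when none has been built into it. The relaxation performs very well on test instances of moderate size~\cite{Anstreicher}. We ask whether exactness persists in high dimension, how far from convexity it extends, and whether additional cuts extend it further.

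We answer these questions for the model
\begin{equation}\label{eq:model}
Q=\lambda I-W,\qquad c=-h,\qquad W\sim\mathrm{GOE}(n),\qquad h\sim N(0,\sigma^2I).
\end{equation}
Here $W$ and $h$ are independent, and $W\in\cS^n$ has independent entries $W_{ij}\sim N(0,1/n)$ for $i<j$ and $W_{ii}\sim N(0,2/n)$. The minus signs do not affect the distribution. Throughout the paper, $\lambda\in\R$ and $\sigma>0$ are fixed and $n\to\infty$. Like the relaxations, the model is invariant under all symmetries of the box. By the semicircle law, a positive fraction of the eigenvalues of $Q$ is negative whenever $\lambda<2$.

For the model \eqref{eq:model}, we establish the following results.
\begin{enumerate}
\item We define a threshold $\lambda_c(\sigma)$ through one-dimensional Gaussian integrals; see \eqref{eq:threshold}. It decreases strictly from $2$ to $0$ as $\sigma$ increases (Proposition~\ref{prop:curve}).
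\item If $\lambda>\lambda_c(\sigma)$, then, with exponentially small failure probability, the Shor and SDP-RLT relaxations are exact and have a unique optimal solution. This remains true under small adversarial perturbations of the data (Theorem~\ref{thm:exact}). For large $\sigma$, almost half of the eigenvalues of $Q$ can be negative in this range.
\item If $\lambda<\lambda_c(\sigma)$, then there is $\delta>0$ such that, with exponentially small failure probability, $\ell^*-\ell^*_k\ge\delta n$ for all $k\le\delta n$ (Theorem~\ref{thm:inexact}). Hence all relaxations (R$_k$) with $k=o(n)$ have the same threshold.
\item For all $\lambda$ and $\sigma$, and for $k=o(n)$, the ratio $\ell^*_k/n$ converges in probability to the optimal value of an explicit variational problem that does not depend on $k$ (Theorem~\ref{thm:value}). In an interval of values of $\lambda$ below the threshold, we also find the limit of the normalized gap (Proposition~\ref{prop:window}).
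\end{enumerate}

Related work and notation occupy the rest of this section. Section~\ref{sec:prelim} collects optimality conditions and Gaussian inequalities. Section~\ref{sec:limit} studies the threshold and the variational problem. Section~\ref{sec:construct} turns a solution of that problem into primal and dual solutions in dimension $n$, and Section~\ref{sec:main} proves the main theorems. Examples and a discussion follow in Section~\ref{sec:examples}, and open questions in Section~\ref{sec:conclusion}.

\subsection{Literature Review}

The SDP-RLT relaxation is exact for every instance if and only if $n\le2$~\cite{AB}. Further valid inequalities are studied in~\cite{BL,AP}. Other exactness results use the signs of the coefficients or, for strengthened relaxations, their sparsity~\cite{BNW,Khajavirad}. For the related maximum cut relaxation, recognizing exact instances is NP-hard~\cite{Bhardwaj}.

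Exactness has also been studied in several random models. Burer and Ye~\cite{BY} consider quadratic programs with random quadratic constraints, and Chen~\cite{Chen} considers random quadratic programs over the simplex. Bandeira, Boumal, and Singer~\cite{BBS} prove exactness in a synchronization model with a strong planted signal.

The closest asymptotic results concern Gaussian objectives without a linear term. Montanari and Sen~\cite{MS} show that the maximum of $\langle W,X\rangle$ over correlation matrices is $(2+o(1))n$, which is the eigenvalue bound. The eigenvalue bound also persists for sum-of-squares relaxations of fixed degree~\cite{GJJPR} and for the doubly nonnegative relaxation of nonnegative principal component analysis~\cite{BKW}. With a linear term, the optimal multipliers vary across coordinates and depend on $W$. This dependence is the main difficulty in our setting. Javanmard, Montanari, and Ricci-Tersenghi~\cite{JMR} used the nonrigorous cavity method to analyze semidefinite relaxations of planted problems as vector spin models. Our variational problem is of the kind suggested by that method. To our knowledge, no sharp exactness threshold for random nonconvex instances of (BoxQP) has appeared in the literature.

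Several of our tools come from earlier work. The iteration and conditioning in Section~\ref{sec:kkt} follow Bolthausen~\cite{Bolthausen}; see also~\cite{BM}. The condition under which the iteration contracts is that of de Almeida and Thouless~\cite{AT}. The use of the Sudakov--Fernique inequality after such conditioning is due to Celentano~\cite{Celentano}. Section~\ref{sec:cov} uses Pastur's equation~\cite{Pastur} and Krivine's rounding device~\cite{Krivine}. We prove the versions that we need.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\langle A,B\rangle=\tr(A^TB)$. The matrix $M^\circ$ is $M$ with its diagonal set to zero. Scalar functions act on vectors componentwise, and $u_+=\max\{u,0\}$. The letter $g$ denotes a standard normal variable and $\varphi$ its density. We write $\E[Y;A]$ for the expectation of $Y$ times the indicator of the event $A$, and $\|Y\|_2=(\E Y^2)^{1/2}$.

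An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability. Constants may depend on $\lambda$ and $\sigma$, but never on $n$. The distance between two instances is
\[
\dist\big((Q,c),(Q',c')\big)=\max\left\{\|Q-Q'\|,\ \|c-c'\|/\sqrt n\right\}.
\]

\section{Optimality Conditions and Gaussian Inequalities}\label{sec:prelim}

This section records the deterministic certificate and the probabilistic facts used later.

\subsection{Optimality Conditions}

\begin{lemma}\label{lem:lagrange}
Let $x\in F$ and $\mu\in\R^n$ with $\mu\ge0$. Put $D=\Diag(\mu)$ and $p=(Q+D)x+c$. For every $(y,Y)\in\cF_1$,
\[
\tfrac12\langle Q,Y\rangle+c^Ty\ \ge\ q(x)-\tfrac12\sum_i\mu_i(1-x_i^2)+p^T(y-x)+\tfrac12\langle Q+D,B\rangle,
\]
where $B=Y-yy^T+(y-x)(y-x)^T$ satisfies $B\succeq0$ and $\tr B\le4n$.
\end{lemma}
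\begin{proof}
The left side minus the right side equals $\frac12\sum_i\mu_i(1-Y_{ii})\ge0$. The matrix $B$ is a sum of two positive semidefinite matrices, and $\tr B=\tr Y-2x^Ty+\|x\|^2\le4n$.
\end{proof}

\begin{corollary}\label{cor:certificate}
Let $\hat x$ be an optimal solution of (BoxQP) and let $\hat\mu=|Q\hat x+c|$. If $Q+\Diag(\hat\mu)\succ0$, then $(\hat x,\hat x\hat x^T)$ is the unique optimal solution of (R$_k$) for every $k$.
\end{corollary}
\begin{proof}
The first-order conditions at $\hat x$ give $(Q+\Diag(\hat\mu))\hat x+c=0$ and $\hat\mu_i(1-\hat x_i^2)=0$. By Lemma~\ref{lem:lagrange}, every $(y,Y)\in\cF_1$ has objective value at least $q(\hat x)$. Equality forces $B=0$, which means $(y,Y)=(\hat x,\hat x\hat x^T)$.
\end{proof}

This standard certificate is a special case of the one in~\cite{QY}, in which only diagonal RLT inequalities have nonzero multipliers.

\subsection{Gaussian Inequalities}

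If $\Psi$ is an $L$-Lipschitz function of a standard Gaussian vector and $m$ is its mean or its median, then
\begin{equation}\label{eq:conc}
\Prob(|\Psi-m|\ge u)\le2\exp\left(-u^2/(2L^2)\right),\qquad u>0;
\end{equation}
see~\cite{Ledoux}. The matrix $W$ is a linear image of a standard Gaussian vector $\zeta$, and its Frobenius norm is $\sqrt{2/n}\,\|\zeta\|$. Therefore \eqref{eq:conc} applies with $L=O(n^{-1/2})$ to any function of $(Q,c)$ that is $O(1)$-Lipschitz with respect to $\dist$. This includes each $\ell^*_k/n$, because $X\succeq0$, $\tr X\le n$, and $\|x\|\le\sqrt n$ on $\cF_k$. We also use the standard fact that $\|W\|\le3$ w.h.p.

The Sudakov--Fernique inequality~\cite[Theorem 2.2.3]{AdlerTaylor} states that $\E\max_iA_i\le\E\max_iB_i$ for finite Gaussian families with $\E A_i=\E B_i$ and $\E(A_i-A_j)^2\le\E(B_i-B_j)^2$ for all $i,j$. We use it in the following form.

\begin{lemma}\label{lem:SF}
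Let $W$ and $h$ be as in \eqref{eq:model}, where $\sigma=0$ is also allowed, and let $\xi\sim N(0,I)$. For every nonempty bounded set $\mathcal T\subset\R^n\times\R$,
\[
\E\sup_{(x,m)\in\mathcal T}\left\{\tfrac12x^TWx+h^Tx+m\right\}\le\E\sup_{(x,m)\in\mathcal T}\left\{\sqrt{\sigma^2+\|x\|^2/n}\;\xi^Tx+m\right\}.
\]
\end{lemma}
\begin{proof}
By continuity it suffices to consider finite sets. For two vectors $x,y$, put $s=\|x\|^2/n$, $s'=\|y\|^2/n$, and $v=x^Ty/n$. Let $u=\sqrt{(\sigma^2+s)(\sigma^2+s')}-\sigma^2$, so that $0\le u\le(s+s')/2$. The variance of the increment on the right minus the variance of the increment on the left is
\[
n\left(\tfrac12(s^2+s'^2)+v^2-2uv\right)\ge n(u-v)^2\ge0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:assoc}
Let $\omega:\R\to\R$ be bounded, even, and nonincreasing on $(0,\infty)$. If $(Z,G)$ is a centered Gaussian pair with $\E Z^2=\tau^2>0$ and $\E G^2=1$, then $\E[\omega(Z)G^2]\le\E\omega(Z)$. The inequality is strict if $G=Z/\tau$ and $\omega(Z)$ is not almost surely constant.
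\end{lemma}
\begin{proof}
If $\varrho$ is the correlation of the pair, then $\E[G^2\mid Z]=1+\varrho^2(Z^2/\tau^2-1)$. With an independent copy $Z'$ of $Z$, we obtain
\[
\E[\omega(Z)G^2]-\E\omega(Z)=\frac{\varrho^2}{2\tau^2}\E\left[(\omega(Z)-\omega(Z'))(Z^2-Z'^2)\right].
\]
The integrand is almost surely nonpositive, and it is negative when $\omega(Z)\ne\omega(Z')$.
\end{proof}

\section{Properties of the Limiting Problem}\label{sec:limit}

In this section, we define the threshold and the variational problem that gives the limit of the bounds, and we relate the two. No random matrices are involved.

\subsection{The Threshold}

For $0<\beta<t$, let
\[
f(t)=\Prob(|g|<t),\qquad s(t)=\E\min\{g^2/t^2,1\},
\]
\[
R(t,\beta)=\frac1{t-\beta}\left(\E\frac1{\beta+(|g|-t)_+}-\frac{f(t)}t\right),\qquad T(t)=\min_{0<\beta<t}R(t,\beta).
\]
We will use the identities $f'(t)=2\varphi(t)$ and $\E[g^2;|g|<t]=f(t)-tf'(t)$.

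\begin{lemma}\label{lem:T}
The minimum defining $T(t)$ is attained, and every minimizer $\beta$ satisfies
\begin{equation}\label{eq:Tstat}
T(t)=\E\frac1{(\beta+(|g|-t)_+)^2}.
\end{equation}
The functions $T$ and $T-s$ are continuous and strictly decreasing, and each maps $(0,\infty)$ onto $(0,\infty)$.
\end{lemma}
\begin{proof}
We have
\[
R(t,\beta)=\frac{f(t)}{t\beta}+\frac{\E[(\beta+|g|-t)^{-1};|g|>t]}{t-\beta}\ge\frac{f(t)}{t\beta}+\frac{\E[|g|^{-1};|g|>t]}{t-\beta}.
\]
Hence $R\to\infty$ as $\beta\to0$ or $\beta\to t$, locally uniformly in $t$. It follows that the minimum is attained and that $T$ is continuous. The same bound shows that $T(t)\to\infty$ as $t\to0$. Since $T(t)\le R(t,t/2)\le4/t^2$ and $s(t)\le\min\{1,1/t^2\}$, both $T$ and $T-s$ have the required limits at $0$ and $\infty$. The equation $\partial_\beta R=0$ is \eqref{eq:Tstat}.

Let $\beta$ be a minimizer and put $w=\E[(\beta+|g|-t)^{-2};|g|>t]$. By \eqref{eq:Tstat}, $R=f/\beta^2+w$ at $(t,\beta)$. Therefore
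\[
\partial_tR=\frac{w-f'/t+f/t^2-R}{t-\beta}<-\frac{f/\beta^2-f/t^2}{t-\beta}=-\frac{(t+\beta)f}{\beta^2t^2}<-\frac{2f}{t^3}.
\]
On the other hand, $s'(t)=-2(f-tf')/t^3$ lies in $(-2f/t^3,0)$. Since $T(t')\le R(t',\beta)$ for $t'>t$, the upper right derivatives of $T$ and of $T-s$ are negative at every $t$. Both functions are continuous, so they are strictly decreasing.
\end{proof}

By Lemma~\ref{lem:T}, there is a unique $t_c=t_c(\sigma)>0$ that solves the first equation below, and we define the threshold by the second:
\begin{equation}\label{eq:threshold}
T(t_c)-s(t_c)=\sigma^2,\qquad \lambda_c(\sigma)=t_c\sqrt{T(t_c)}+\frac{f(t_c)}{t_c\sqrt{T(t_c)}}.
\end{equation}

\begin{proposition}\label{prop:curve}
The function $\lambda_c$ is continuous and strictly decreasing on $(0,\infty)$. It tends to $2$ as $\sigma\to0$ and to $0$ as $\sigma\to\infty$.
\end{proposition}
\begin{proof}
Continuity follows from Lemma~\ref{lem:T}. Let $t=t_c$, let $\beta$ attain $T(t)$, and put $b=\beta\sqrt{T(t)}$ and $\nu_t=\sqrt{T(t)}\,(|g|-t)_+$. The equations $T(t)=R(t,\beta)$ and \eqref{eq:Tstat} become $\lambda_c=b+\E(b+\nu_t)^{-1}$ and $\E(b+\nu_t)^{-2}=1$. By convexity,
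\[
\lambda_c=\min_{b'>0}\left\{b'+\E(b'+\nu_t)^{-1}\right\}.
\]
As $\sigma$ increases, $t_c$ decreases and $\nu_{t_c}$ increases, strictly so with positive probability. Hence $\lambda_c$ is strictly decreasing. The formula also gives $2-\E\nu_t\le\lambda_c<2$, and $\E\nu_t\to0$ as $t\to\infty$. Finally, $\nu_t\to\infty$ almost surely as $t\to0$, so $\limsup_{\sigma\to\infty}\lambda_c\le b'$ for every $b'>0$.
\end{proof}

For fixed $\sigma$, define
\[
A(t)=t\sqrt{\sigma^2+s(t)},\qquad \Lambda(t)=A(t)+f(t)/A(t).
\]
Then $\lambda_c=\Lambda(t_c)$.

\begin{lemma}\label{lem:Lambda}
The function $\Lambda$ is strictly increasing and maps $(0,\infty)$ onto $(\E|g|/\sqrt{1+\sigma^2},\infty)$.
\end{lemma}
\begin{proof}
With $v=\sigma^2+1-f$, we have $A^2=t^2v+f-tf'$ and $AA'=tv$. Hence
\[
A^3\Lambda'=tv(A^2-f)+f'A^2=t^3v^2+f'\,(f-tf')>0.
\]
As $t\to0$, we have $s(t)\to1$ and $f(t)/t\to2\varphi(0)=\E|g|$. Moreover, $\Lambda(t)\ge\sigma t$ for all $t$.
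\end{proof}

\subsection{Optimal Solutions of the Limiting Problem}

Consider random triples $(g,x,r)$ of scalars such that $g$ is standard normal and $x^2+r^2\le1$. Define
\begin{equation}\label{eq:J}
J(x,r)=\frac\lambda2\E[x^2+r^2]-\sqrt{\sigma^2+\E x^2}\;\E[gx]-\sqrt{\E r^2}\;\E r,
\end{equation}
and let
\begin{equation}\label{eq:V}
V=V(\lambda,\sigma)=\min J(x,r),\qquad V_0=V_0(\lambda,\sigma)=\min J(x,0).
\end{equation}
In both problems, the feasible joint laws form a convex and weakly compact set on which the four moments in \eqref{eq:J} are continuous. Both minima are therefore attained. The variable $x$ represents a typical coordinate $x_i$ of a solution of the relaxation, and $r^2$ represents $X_{ii}-x_i^2$.

The next definition states the optimality conditions of the first problem in the form that we need.

\begin{definition}\label{def:regular}
A \emph{regular solution} consists of numbers $\tau>0$, $\rho\ge0$, and $a>b$, and a function $\mu:\R\to[0,\infty)$. The function $\mu$ is even, $1$-Lipschitz, and nondecreasing on $[0,\infty)$, and $b+\mu(0)>0$. With
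\[
Z=\tau g,\qquad \eta(u)=\frac u{a+\mu(u)},\qquad \omega(u)=\frac1{b+\mu(u)},
\]
the following conditions hold:
\begin{enumerate}
\item[(i)] $\eta(u)^2+\rho^2\omega(u)^2\le1$ for all $u$, with equality if $\mu(u)>0$;
\item[(ii)] $\tau^2=\sigma^2+\E\eta(Z)^2$ and $\lambda-a=\E\eta'(Z)$;
\item[(iii)] $\E\omega(Z)^2\le1$ and $\E\omega(Z)\le\lambda-b$, with equality in both if $\rho>0$.
\end{enumerate}
\end{definition}

Almost everywhere, we have $\eta'=(1-\eta\mu')/(a+\mu)$ and $0\le\eta\mu'\le1$. Thus $0\le\eta'<\omega$. In particular, $\eta$ is Lipschitz and
\begin{equation}\label{eq:AT}
\E\eta'(Z)^2<1.
\end{equation}

\begin{lemma}\label{lem:regular}
If $(g,x,r)$ attains $V$, then there is a regular solution such that $x=\eta(Z)$ and $r=\rho\,\omega(Z)$ almost surely.
\end{lemma}
\begin{proof}
Put $\tau=\sqrt{\sigma^2+\E x^2}$, $\rho=\|r\|_2$, $Z=\tau g$, and $a=\lambda-\E[gx]/\tau$. We first define $b$ and $\mu$.

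Suppose that $\rho>0$, and put $b=\lambda-\E r/\rho$. Mix the optimal law with any other feasible law and differentiate $J$ with respect to the mixing weight. This shows that the optimal law minimizes the expectation of
\[
\tfrac a2x^2+\tfrac b2r^2-Zx-\rho r.
\]
Hence $(x,r)$ almost surely minimizes this expression over the unit disk. By the global optimality conditions for the trust region subproblem~\cite{MoreSorensen}, there is a multiplier $\mu\ge\max\{0,-a,-b\}$ such that
\[
(a+\mu)x=Z,\qquad(b+\mu)r=\rho,\qquad\mu\,(1-x^2-r^2)=0.
\]
For $u\ne0$, let $\tilde\mu(u)$ be the unique root in $(\max\{-a,-b\},\infty)$ of
\begin{equation}\label{eq:secular}
\frac{u^2}{(a+\tilde\mu)^2}+\frac{\rho^2}{(b+\tilde\mu)^2}=1,
\end{equation}
and let $\mu(u)=\tilde\mu(u)_+$. The multiplier equals $\mu(Z)$ whenever $Z\ne0$. The function $\mu$ is even, nondecreasing in $|u|$, and unbounded, and $\omega=1/(b+\mu)\le1/\rho$. Since $r=\rho\,\omega(Z)$, the definitions of $\rho$ and $b$ give $\E\omega(Z)^2=1$ and $\E\omega(Z)=\lambda-b$.

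Suppose next that $\rho=0$. Mixing with other laws that have $r=0$ shows that
\begin{equation}\label{eq:pointwise}
x\text{ almost surely minimizes }\tfrac a2x^2-Zx\text{ over }[-1,1].
\end{equation}
Therefore $x=Z/(a+\mu(Z))$, where $\mu(u)=(|u|-a)_+$. On $(-\mu(0),\infty)$, the function $b\mapsto\E(b+\mu(Z))^{-2}$ decreases continuously from $\infty$ to $0$. Choose $b$ at which it equals $1$, and put $\omega=1/(b+\mu)$. For small $\eps>0$, let $r_\eps=\eps\omega(Z)$, and let $x_\eps$ be the point closest to $x$ with $x_\eps^2\le1-r_\eps^2$. Then $x_\eps-x=O(\eps^2)$ uniformly. We also have $ax-Z=-\mu(Z)x$, and $|x|=1$ when $\mu(Z)>0$. It follows that
\begin{align*}
J(x_\eps,r_\eps)-J(x,0)&=\E[(ax-Z)(x_\eps-x)]+\eps^2\left(\tfrac\lambda2-\E\omega(Z)\right)+O(\eps^4)\\
&=\tfrac{\eps^2}2\left(\E[\mu(Z)\omega(Z)^2]+\lambda-2\E\omega(Z)\right)+O(\eps^4)\\
&=\tfrac{\eps^2}2\left(\lambda-b-\E\omega(Z)\right)+O(\eps^4),
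\end{align*}
where the last step uses $\mu\omega^2=\omega-b\omega^2$. By optimality, $\E\omega(Z)\le\lambda-b$.

We now show that $a>b$ in both cases. The equation $(a+\mu(Z))x=Z$ can be written as $x=\omega(Z)Z+(b-a)\omega(Z)x$. Multiplying by $g/\tau$ and taking expectations gives
\[
\lambda-a=\E[\omega(Z)g^2]+(b-a)\,\E[g\,\omega(Z)x]/\tau.
\]
By Lemma~\ref{lem:assoc}, $\E[\omega(Z)g^2]<\E\omega(Z)\le\lambda-b$ and $\E[\omega(Z)^2g^2]\le1$. The latter bound and the Cauchy--Schwarz inequality give $\E[g\,\omega(Z)x]\le\|x\|_2\le\tau$. If $b\ge a$, we obtain $\lambda-a<(\lambda-b)+(b-a)$, which is impossible.

It remains to check the regularity of $\mu$, which is clear if $\rho=0$. If $\rho>0$, then $a>b$ implies that \eqref{eq:secular} defines a smooth function $\tilde\mu$ on all of $\R$, with $b+\tilde\mu\ge\rho$. Put $\tilde x=u/(a+\tilde\mu)$ and $\tilde r=\rho/(b+\tilde\mu)$. Implicit differentiation gives
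\[
|\tilde\mu'|=\frac{|\tilde x|}{\tilde x^2+\tilde r^2(a+\tilde\mu)/(b+\tilde\mu)}\le1.
\]
Condition (i) holds by construction, so $\eta$ is Lipschitz. Gaussian integration by parts now gives $\lambda-a=\E[g\,\eta(Z)]/\tau=\E\eta'(Z)$.
\end{proof}

The threshold determines whether a regular solution can have $\rho=0$.

\begin{lemma}\label{lem:rhozero}
\begin{enumerate}
\item[(i)] If there is a regular solution with $\rho=0$, then $\lambda\ge\lambda_c(\sigma)$.
\item[(ii)] If $\lambda>\lambda_c(\sigma)$, there is a regular solution with $\rho=0$, $b>0$, and $\E\omega(Z)<\lambda-b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\rho=0$. Condition (i) of Definition~\ref{def:regular} forces $\mu(0)=0$. Hence $a>b>0$ and $\mu(u)=(|u|-a)_+$. Put $t=a/\tau$ and $\beta=b/\tau$. Condition (ii) becomes $\tau^2=\sigma^2+s(t)$ and $\lambda=a+f(t)/a=\Lambda(t)$. Substitution then gives
\begin{equation}\label{eq:margin}
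\lambda-b-\E\omega(Z)=\frac{t-\beta}\tau\left(\tau^2-R(t,\beta)\right).
\end{equation}
Condition (iii) implies $\sigma^2+s(t)\ge T(t)$. By Lemmas~\ref{lem:T} and~\ref{lem:Lambda}, $t\ge t_c$ and $\lambda\ge\lambda_c$.

Conversely, if $\lambda>\lambda_c$, choose $t>t_c$ with $\Lambda(t)=\lambda$, and let $\beta$ attain $T(t)$. Put $\tau=\sqrt{\sigma^2+s(t)}$, $a=\tau t$, $b=\tau\beta$, $\rho=0$, and $\mu(u)=(|u|-a)_+$. Conditions (i) and (ii) hold, and $\tau^2>T(t)$. Therefore \eqref{eq:margin} is positive, and \eqref{eq:Tstat} gives $\E\omega(Z)^2=T(t)/\tau^2<1$.
\end{proof}

\begin{corollary}\label{cor:strict}
If $\lambda<\lambda_c(\sigma)$, then $V<V_0$.
\end{corollary}
\begin{proof}
Otherwise a minimizer for $V_0$ also attains $V$. Lemma~\ref{lem:regular} then gives a regular solution with $\rho=0$, contrary to Lemma~\ref{lem:rhozero}(i).
\end{proof}

\section{Construction of Primal and Dual Solutions}\label{sec:construct}

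In this section, we pass from the limiting problem to dimension $n$. We first construct an approximately stationary point from a bounded number of products of $W$ with vectors. The part of $W$ that these products do not reveal remains Gaussian. We use this part to verify the semidefinite condition on the multipliers and to construct the matrix $X-xx^T$.

\subsection{Approximate Stationary Points}\label{sec:kkt}

Let $\bar h\sim N(0,\sigma^2)$ and $\bar g_1,\bar g_2,\ldots\sim N(0,1)$ be independent scalar random variables.

\begin{lemma}\label{lem:decomp}
Fix $N$, and let $\bar u_j=U_j(\bar h,\bar g_1,\dots,\bar g_{j-1})$, $j=1,\dots,N$, be orthonormal in $L^2$. On an extension of the probability space, there are vectors $g_1,\dots,g_N\sim N(0,I)$ and a matrix $\tW\sim\mathrm{GOE}(n)$ such that $h,g_1,\dots,g_N,\tW$ are independent and
\begin{equation}\label{eq:decomp}
\Big\|W-\frac1{\sqrt n}\sum_{j=1}^N(g_ju_j^T+u_jg_j^T)-P\tW P\Big\|=o_P(1).
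\end{equation}
Here $u_1,\dots,u_N$ is the Gram--Schmidt orthonormalization of the vectors $\tilde u_j=U_j(h,g_1,\dots,g_{j-1})$, and $P$ is the projection onto their orthogonal complement. Moreover, $\|u_j-\tilde u_j/\sqrt n\|=o_P(1)$.
\end{lemma}
\begin{proof}
If a Gram--Schmidt step degenerates, we choose a unit vector orthogonal to the previous ones by a fixed rule. Let $\zeta_1,\dots,\zeta_N\sim N(0,I)$ and $W'\sim\mathrm{GOE}(n)$ be independent of one another and of $(W,h)$. Let $P_j$ be the projection onto the orthogonal complement of $u_1,\dots,u_j$, with $P_0=I$. Define recursively
\[
g_j=\sqrt n\,P_jWu_j+(I-P_j)\zeta_j.
\]
Let $\cG_j$ be generated by $h$, $Wu_1,\dots,Wu_j$, and $\zeta_1,\dots,\zeta_j$. Then $u_j$ is $\cG_{j-1}$-measurable and $g_j$ is $\cG_j$-measurable.

We claim that, given $\cG_j$, the matrices $P_jWP_j$ and $P_jW'P_j$ have the same law. This is clear for $j=0$. Assume it for $j-1$. By orthogonal invariance, given $\cG_{j-1}$, the three objects
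\[
u_j^TWu_j\sim N(0,2/n),\qquad P_jWu_j\sim N(0,P_j/n),\qquad P_jWP_j
\]
are independent, and the last has the law of $P_jW'P_j$. The remaining components $u_l^TWu_j$, $l<j$, of $Wu_j$ are $\cG_{j-1}$-measurable. This proves the claim for $j$. It also shows that $g_j\sim N(0,I)$ given $\cG_{j-1}$.

Put $P=P_N$ and $\tW=PWP+W'-PW'P$. Given $\cG_N$, this matrix has law $\mathrm{GOE}(n)$, and $P\tW P=PWP$. Now sum the identities
\[
P_{j-1}WP_{j-1}-P_jWP_j=(P_jWu_j)u_j^T+u_j(P_jWu_j)^T+(u_j^TWu_j)u_ju_j^T
\]
over $j$. Since $\|(I-P_j)\zeta_j\|=O_P(1)$ and $u_j^TWu_j=o_P(1)$, we obtain \eqref{eq:decomp}. Finally, the rows of $[h,g_1,\dots,g_N]$ are independent and identically distributed. By the law of large numbers, the Gram matrix of the vectors $\tilde u_j/\sqrt n$ tends to the identity, which proves the last assertion.
\end{proof}

\begin{proposition}\label{prop:kkt}
Let $\eta:\R\to[-1,1]$ be Lipschitz and let $\tau>\sigma$. Suppose that $Z=\tau g$ satisfies $\tau^2=\sigma^2+\E\eta(Z)^2$ and $\E\eta'(Z)^2<1$, and put $\chi=\E\eta'(Z)$. For every $\eps>0$, one can choose $N$ and $U_1,\dots,U_N$ in Lemma~\ref{lem:decomp}, and constants $\gamma_j$ with $\sum_j\gamma_j^2=\tau^2-\sigma^2$, such that the vectors
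\[
z=h+\sum_{j=1}^N\gamma_jg_j,\qquad x=\eta(z)
\]
satisfy w.h.p.
\begin{equation}\label{eq:kkt}
\|Wx+h-z-\chi x\|\le\eps\sqrt n,\qquad\left|q(x)/n-J(\eta(Z),0)\right|\le\eps.
\end{equation}
\end{proposition}
\begin{proof}
We construct scalar random variables $\bar x_0,\bar x_1,\ldots$ and orthonormalize them as they appear, skipping any that lies in the span of its predecessors. Call the resulting variables $\bar u_1,\bar u_2,\ldots$, and let $L$ be the linear isometry on their span with $L\bar u_j=\bar g_j$. The construction is
\[
\bar x_0=\sqrt{\tau^2-\sigma^2},\qquad\bar z_m=\bar h+L\bar x_{m-1},\qquad\bar x_m=\eta(\bar z_m),\qquad m\ge1.
\]
By induction, $\bar z_m\sim N(0,\tau^2)$, $\|\bar x_m\|_2^2=\tau^2-\sigma^2$, and $\bar u_j$ depends only on $\bar h,\bar g_1,\dots,\bar g_{j-1}$.

Let $e_l$ be the coefficients of $\eta(\tau g)$ in the orthonormal Hermite basis, so that $\sum_lle_l^2=\tau^2\E\eta'(Z)^2$. If $\varrho$ is the correlation of the Gaussian pair $(\bar z_{m+1},\bar z_m)$, then
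\[
\|\bar x_{m+1}-\bar x_m\|_2^2=2\sum_le_l^2(1-\varrho^l)\le2(1-\varrho)\sum_lle_l^2=\E\eta'(Z)^2\,\|\bar z_{m+1}-\bar z_m\|_2^2.
\]
Since $\|\bar z_{m+1}-\bar z_m\|_2=\|\bar x_m-\bar x_{m-1}\|_2$, these differences tend to zero. Fix $m$ with $(1+|\chi|)\|\bar x_m-\bar x_{m-1}\|_2<\eps$. Let $\bar u_1,\dots,\bar u_N$ span $\bar x_0,\dots,\bar x_m$, and write $\bar x_{m-1}=\sum_j\gamma_j\bar u_j$. Then $\bar z_m=\bar h+\sum_j\gamma_j\bar g_j$.

Apply Lemma~\ref{lem:decomp}. The vector $x$ lies in the span of the $\tilde u_j$, so $Px=0$. By \eqref{eq:decomp} and the law of large numbers,
\[
\Big\|Wx-\sum_j\E[\bar x_m\bar u_j]\,g_j-\sum_j\E[\bar x_m\bar g_j]\,\tilde u_j\Big\|=o_P(\sqrt n).
\]
Integration by parts gives $\E[\bar x_m\bar g_j]=\chi\gamma_j$. Hence, up to a vector of norm $o_P(\sqrt n)$, the entries of $Wx+h-z-\chi x$ are independent copies of
\[
L(\bar x_m-\bar x_{m-1})-\chi(\bar x_m-\bar x_{m-1}).
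\]
This variable has $L^2$ norm less than $\eps$, which proves the first bound.

For the second bound, write $q(x)=\frac\lambda2\|x\|^2-\frac12x^T(Wx+h)-\frac12h^Tx$. Replacing $Wx+h$ by $z+\chi x$ changes this by at most $\eps n/2$. In probability,
\[
\|x\|^2/n\to\tau^2-\sigma^2,\qquad x^Tz/n\to\tau^2\chi,\qquad h^Tx/n\to\sigma^2\chi.
\]
The resulting limit is $\frac\lambda2(\tau^2-\sigma^2)-\tau^2\chi=J(\eta(Z),0)$.
\end{proof}

\subsection{Dual Feasibility}

The multipliers of an optimal solution of (BoxQP) will be known only up to a small mean square error. Such an error need not be small in the spectral norm of the corresponding diagonal matrix. We therefore prove a matrix inequality that is uniform over all such errors.

\begin{proposition}\label{prop:dual}
Let $z$ be the vector in Proposition~\ref{prop:kkt}, constructed with any fixed tolerance. Let $\omega:\R\to(0,\infty)$ be bounded, even, and nonincreasing on $[0,\infty)$, and let $\kappa>0$. Then, w.h.p.,
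\[
W\preceq\Diag(w)^{-1}+\big(\E\omega(Z)+2\kappa\big)I
\]
simultaneously for all $w\in(0,\infty)^n$ with $\|w-\omega(z)\|\le\kappa\sqrt n$.
\end{proposition}
\begin{proof}
For a unit vector $v$, let $\pi(v)$ be the infimum of $\sum_iv_i^2/w_i$ over all such $w$. By \eqref{eq:decomp}, it suffices to show that
\[
\Psi=\sup_{\|v\|=1}\Big\{v^TP\tW Pv+\frac2{\sqrt n}\sum_j(u_j^Tv)(g_j^Tv)-\pi(v)\Big\}\le\E\omega(Z)+\sqrt3\,\kappa+o_P(1).
\]
Let $\E'$ denote expectation conditional on $h,g_1,\dots,g_N$. These vectors determine $P$, $\pi$, and the $u_j$. By \eqref{eq:conc}, $\Psi-\E'\Psi=o_P(1)$.

Let $\xi\sim N(0,I)$ be independent of everything else. Lemma~\ref{lem:SF} with $\sigma=0$ bounds $\E'\Psi$ by the same expectation with $v^TP\tW Pv$ replaced by $2\|Pv\|\,\xi^TPv/\sqrt n$. We have $\xi^TPv\le\xi^Tv+\|(I-P)\xi\|$ and $\E'\|(I-P)\xi\|\le\sqrt N$. Therefore
\[
\E'\Psi\le\E'\sup_{\|v\|=1}\Big\{\frac2{\sqrt n}v^T\Gamma\theta(v)-\pi(v)\Big\}+2\sqrt{N/n},
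\]
where $\Gamma=[g_1,\dots,g_N,\xi]$, and $\theta(v)=(u_1^Tv,\dots,u_N^Tv,\|Pv\|)^T$ is a unit vector in $\R^{N+1}$. For every unit vector $\theta$ and every admissible $w$, completing the square and applying the Cauchy--Schwarz inequality give
\[
\frac2{\sqrt n}v^T\Gamma\theta-\sum_i\frac{v_i^2}{w_i}\le\frac1n\sum_iw_i(\Gamma\theta)_i^2\le\frac1n\sum_i\omega(z_i)(\Gamma\theta)_i^2+\kappa\Big(\frac1n\sum_i(\Gamma\theta)_i^4\Big)^{1/2}.
\]
The last two averages are polynomials in $\theta$. Their finitely many coefficients converge in $L^1$ by the law of large numbers. For each unit $\theta$, the variable $(\Gamma\theta)_i$ is standard normal and jointly Gaussian with $z_i$. Hence the first limit is at most $\E\omega(Z)$ by Lemma~\ref{lem:assoc}, and the second limit is $3$. The supremum over $\theta$ of the right side thus converges in $L^1$ to a constant that is at most $\E\omega(Z)+\sqrt3\,\kappa$. Its conditional expectation has the same limit.
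\end{proof}

\subsection{Feasible Solutions of Higher Rank}\label{sec:cov}

When $\rho>0$, we need a matrix $X-xx^T$ that is well aligned with $W$ and whose small principal submatrices are nearly diagonal. We obtain it from a resolvent.

\begin{lemma}\label{lem:resolvent}
Let $d$ be a random variable that is bounded below by a positive constant and satisfies $\E d<\infty$ and $\E d^{-2}=1$. Let $d_1,\dots,d_n$ be independent copies of $d$, independent of $\tW\sim\mathrm{GOE}(n)$. For every $\eps>0$, there are constants $\alpha,C>0$ such that, w.h.p., some $M\succeq0$ satisfies
\[
\|M\|\le C,\qquad|\tr M-n|\le\eps n,\qquad\langle\tW,M\rangle\ge(2\E d^{-1}-\eps)n,
\]
\[
M_{ii}\le d_i^{-2}+\eps\ \text{ for all }i,\qquad\|M^\circ_{SS}\|\le\eps\ \text{ for all }|S|\le\alpha n.
\]
\end{lemma}
\begin{proof}
For $\theta>0$, put $m_1=\E[d/(d^2+\theta^2)]$ and $m_2=\E[1/(d^2+\theta^2)]<1$. Fix $\theta$ so small that $m_2>1-\eps$ and $2m_1m_2>2\E d^{-1}-\eps$. With $\ii=\sqrt{-1}$, let
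\[
m=\E\frac1{d-\ii\theta}=m_1+\ii\theta m_2,\qquad w=\ii\theta-m.
\]
Then $\im w=\theta(1-m_2)>0$. Define
\[
G=\big(\Diag(d_1,\dots,d_n)-\tW-wI\big)^{-1},\qquad M=\theta^{-1}\im G.
\]
We have $M\succeq0$ and $\|G\|\le1/\im w$. By the resolvent identity, $G$ is a Lipschitz function of $\tW$ in the spectral norm, with constant $(\im w)^{-2}$. Hence, given the $d_i$, \eqref{eq:conc} applies with $L=O(n^{-1/2})$ to the real and imaginary parts of $n^{-1}\tr G$ and of $v^TGv$, for any real unit vector $v$.

Let $\E'$ denote expectation conditional on the $d_i$, and put $m_n=\E'[n^{-1}\tr G]$. The definition of $G$ gives
\begin{equation}\label{eq:resid}
(d_i-w)G_{ii}-(\tW G)_{ii}=1.
\end{equation}
Gaussian integration by parts and concentration give
\[
\E'(\tW G)_{ii}=\E'\big[G_{ii}\,n^{-1}\tr G\big]+n^{-1}\E'(G^2)_{ii}=m_n\E'G_{ii}+O(1/n).
\]
Since $\im m_n\ge0$, we conclude that, uniformly in $i$,
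\begin{equation}\label{eq:diagG}
\E'G_{ii}=(d_i-w-m_n)^{-1}+O(1/n).
\end{equation}

Consider the compact set $K=\{u\in\mathbb C:\im u\ge0,\ |u|\le1/\im w\}$, which contains $m_n$ and $m$. The functions $u\mapsto n^{-1}\sum_i(d_i-w-u)^{-1}$ are uniformly Lipschitz on $K$. They therefore converge uniformly on $K$, in probability, to $\Phi(u)=\E(d-w-u)^{-1}$. Averaging \eqref{eq:diagG} gives $m_n-\Phi(m_n)=o_P(1)$.

By construction, $\Phi(m)=m$. If $u\in K$ is any fixed point, taking imaginary parts shows that $\E|d-w-u|^{-2}=\im u/(\im u+\im w)<1$. Moreover,
\[
u-m=(u-m)\,\E\big[(d-w-u)^{-1}(d-w-m)^{-1}\big].
\]
The last expectation has modulus less than one by the Cauchy--Schwarz inequality, so $u=m$. It follows that $m_n\to m$ in probability. By \eqref{eq:diagG}, \eqref{eq:conc}, and a union bound,
\[
\max_i\big|G_{ii}-(d_i-\ii\theta)^{-1}\big|=o_P(1).
\]
Thus $M_{ii}=(d_i^2+\theta^2)^{-1}+o_P(1)$ uniformly in $i$, which proves the bounds on the diagonal and the trace. Summing \eqref{eq:resid} and using $\E d<\infty$, we obtain
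\[
\frac1n\tr(\tW G)\to\E\frac{d-w}{d-\ii\theta}-1=m^2
\]
in probability. Hence $\langle\tW,M\rangle/n\to\theta^{-1}\im(m^2)=2m_1m_2$.

Finally, the conditional law of $G$ is invariant under conjugation by diagonal sign matrices, so $\E'M$ is diagonal. For each $S$ of size $k=\lfloor\alpha n\rfloor$, choose a $\frac14$-net of the unit sphere of $\R^S$ with at most $9^k$ points. For each net point $v$, the probability that $|v^T(M-\E'M)v|>\eps/4$ is at most $2e^{-c_0n}$, where $c_0>0$ does not depend on $\alpha$. For small $\alpha$, we have $\binom nk9^k\le e^{c_0n/2}$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. Hence, w.h.p., $\|(M-\E'M)_{SS}\|\le\eps/2$ for all these $S$. Deleting the diagonal at most doubles the norm.
\end{proof}

The next lemma shows that a nearly diagonal covariance matrix can be realized on the box.

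\begin{lemma}\label{lem:realize}
Let $0<\delta<1$, $y\in\R^k$, and $M\in\cS^k$. Suppose that $\|M^\circ\|\le\delta^2/2$, and that $|y_i|\le1-\delta$ and $\delta^2\le M_{ii}\le1-y_i^2$ for all $i$. Then some random vector in $[-1,1]^k$ has mean $y$ and covariance matrix $M$.
\end{lemma}
\begin{proof}
Put $B=M^\circ/\delta^2$ and $\Sigma=I+\sin(\pi B/2)$, where the sine is taken entrywise. The spectral norm is submultiplicative under entrywise products, so $\|\Sigma-I\|\le\sinh(\pi/4)<1$. Let $\upsilon$ be the sign vector of an $N(0,\Sigma)$ vector. Then $\E\upsilon=0$ and $\E\upsilon_i\upsilon_j=\frac2\pi\arcsin\Sigma_{ij}=B_{ij}$ for $i\ne j$.

The vector $y+\delta\upsilon$ lies in the box and has the required mean and off-diagonal covariances. Given $\upsilon$, independently for each $i$, replace its $i$th coordinate with probability $p_i$ by a random sign with the same conditional mean. This preserves the mean and the off-diagonal covariances. The $i$th variance becomes $(1-p_i)\delta^2+p_i(1-y_i^2)$, which equals $M_{ii}$ for some $p_i\in[0,1]$.
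\end{proof}

\section{Exact and Inexact SDP-RLT Relaxations}\label{sec:main}

We now prove the main results. Given a regular solution and a tolerance $\eps>0$, Proposition~\ref{prop:kkt} applies by \eqref{eq:AT}, with $\chi=\lambda-a$. Let $z$ and $x=\eta(z)$ be the resulting vectors, and put $D=\Diag(\mu(z))$. Since $(aI+D)x=z$, we have, w.h.p.,
\begin{equation}\label{eq:residual}
\|(Q+D)x+c\|=\|Wx+h-z-\chi x\|\le\eps\sqrt n.
\end{equation}

\subsection{The Limit of the Bounds}

\begin{theorem}\label{thm:value}
Consider the model \eqref{eq:model} with $\lambda\in\R$ and $\sigma>0$, and let $V$ be given by \eqref{eq:V}. For every $\eps_0>0$ there is $\alpha>0$ such that, for all large $n$, with probability at least $1-e^{-\alpha n}$,
\[
\left|\ell^*_k/n-V\right|\le\eps_0\qquad\text{for all }1\le k\le\alpha n.
\]
In particular, $\ell^*_{RS}/n\to V$ in probability.
\end{theorem}
\begin{proof}
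By \eqref{eq:chain} and \eqref{eq:conc}, it suffices to prove that, for every $\eps_0>0$, there is $\alpha>0$ such that $\ell^*_1/n\ge V-\eps_0$ and $\ell^*_{\lfloor\alpha n\rfloor}/n\le V+\eps_0$ w.h.p. Take a regular solution provided by Lemma~\ref{lem:regular}. By \eqref{eq:J} and Definition~\ref{def:regular},
\begin{equation}\label{eq:Vsplit}
V=J(\eta(Z),0)+\tfrac12\rho^2\big(\lambda-2\E\omega(Z)\big),
\end{equation}
and
\begin{equation}\label{eq:slack}
\E\big[\mu(Z)(1-\eta(Z)^2)\big]=\rho^2\E\big[\mu(Z)\omega(Z)^2\big]=\rho^2\big(2\E\omega(Z)-\lambda\big).
\end{equation}

We start with the lower bound. Construct $z$, $x$, and $D$ with tolerance $\eps$. By Proposition~\ref{prop:dual} with $\kappa=\eps$, w.h.p.,
\[
Q+D=(\lambda-b)I+\Diag(\omega(z))^{-1}-W\succeq-2\eps I.
\]
Lemma~\ref{lem:lagrange} and \eqref{eq:residual} give
\[
\ell^*_1\ge q(x)-\tfrac12\sum_i\mu(z_i)(1-x_i^2)-6\eps n.
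\]
By \eqref{eq:kkt}, \eqref{eq:Vsplit}, \eqref{eq:slack}, and the law of large numbers, $\ell^*_1/n\ge V-8\eps$ w.h.p.

For the upper bound, the point $(x,xx^T)$ suffices if $\rho=0$. Suppose that $\rho>0$, and note that $\rho\le1$. Fix $0<\delta<1$, and construct $z$ and $x$ with tolerance $\eps=\delta^2/2$. Apply Lemma~\ref{lem:resolvent} with this $\eps$ to $d_i=1/\omega(z_i)$ and the matrix $\tW$ of Lemma~\ref{lem:decomp}. This gives $\alpha$ and $M$. Put
\[
y=(1-\delta)x,\qquad M'=(1-\delta)^2\rho^2M+\delta^2I,\qquad Y=yy^T+M'.
\]
Then $M'\succeq0$ and $M'_{ii}\ge\delta^2$. Since $x_i^2+\rho^2\omega(z_i)^2\le1$,
\[
y_i^2+M'_{ii}\le(1-\delta)^2(1+\eps)+\delta^2\le1.
\]
Lemma~\ref{lem:realize} thus applies to $(y_S,M'_{SS})$ whenever $|S|\le\alpha n$. Hence $(y,Y)\in\cF_{\lfloor\alpha n\rfloor}$.

By \eqref{eq:decomp}, $W-\tW$ is the sum of a matrix of rank at most $4N$ and norm $O_P(1)$, and a matrix of norm $o_P(1)$. Since $\|M\|\le C$, we get $\langle W-\tW,M\rangle=o_P(n)$. Also, w.h.p., $\|Q\|\le|\lambda|+3$ and $\|c\|\le2\sigma\sqrt n$. Consequently, w.h.p.,
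\[
\frac{\ell^*_{\lfloor\alpha n\rfloor}}n\le\frac{q(y)}n+\frac{\langle Q,M'\rangle}{2n}\le J(\eta(Z),0)+\tfrac12\rho^2\big(\lambda-2\E\omega(Z)\big)+C_1\delta,
\]
where $C_1$ depends only on $\lambda$ and $\sigma$. By \eqref{eq:Vsplit}, the right side is $V+C_1\delta$.
\end{proof}

\subsection{Exactness above the Threshold}

Agreement of the normalized limits would only give a gap of size $o(n)$. The uniformity in Proposition~\ref{prop:dual} allows us to show that the gap is zero.

\begin{theorem}\label{thm:exact}
Consider the model \eqref{eq:model} with $\sigma>0$ and $\lambda>\lambda_c(\sigma)$. There is $\delta>0$ such that the following holds for all large $n$ with probability at least $1-e^{-\delta n}$. Every instance $(Q',c')$ within distance $\delta$ of $(Q,c)$ has a unique optimal solution $\hat x$, and $(\hat x,\hat x\hat x^T)$ is the unique optimal solution of its relaxation (R$_k$) for every $k$. In particular, $\ell^*_1=\ell^*_{RS}=\ell^*$.
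\end{theorem}
\begin{proof}
Take the regular solution of Lemma~\ref{lem:rhozero}(ii), and put $\Delta=\lambda-b-\E\omega(Z)>0$. Choose $0<\eps\le\min\{1,\Delta/4\}$ such that
\begin{equation}\label{eq:epschoice}
3\eps\left(1+\frac{8(\lambda+4)}\Delta\right)\le\frac{b^2\Delta}4.
\end{equation}
Construct $z$, $x$, and $D$ with tolerance $\eps$. We work on the event on which $\|W\|\le3$, \eqref{eq:residual} holds, and the conclusion of Proposition~\ref{prop:dual} holds with $\kappa=\Delta/4$. This event occurs w.h.p.

Let $(Q',c')$ be within distance $\eps$ of $(Q,c)$, and let $q'$ be its objective function. The map $u\mapsto1/(b+u)$ is $b^{-2}$-Lipschitz on $[0,\infty)$. Applying Proposition~\ref{prop:dual} with $w_i=1/(b+\nu_i)$, we obtain
\begin{equation}\label{eq:robust}
Q'+\Diag(\nu)\succeq\frac\Delta4I\qquad\text{for all }\nu\ge0\text{ with }\|\nu-\mu(z)\|\le\frac{b^2\Delta}4\sqrt n.
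\end{equation}
The vector $p=(Q'+D)x+c'$ has norm at most $3\eps\sqrt n$. Since $\rho=0$, we have $|x_i|=1$ whenever $\mu(z_i)>0$.

Let $\hat x$ be any minimizer of $q'$ over $F$. Lemma~\ref{lem:lagrange}, together with \eqref{eq:robust} for $\nu=\mu(z)$, gives
\[
0\ge q'(\hat x)-q'(x)\ge-\|p\|\,\|\hat x-x\|+\frac\Delta8\|\hat x-x\|^2.
\]
Hence $\|\hat x-x\|\le8\|p\|/\Delta$. Let $\hat\mu=|Q'\hat x+c'|$. Since $\mu(z)=|Dx|=|Q'x+c'-p|$ and $\|Q'\|\le\lambda+4$, \eqref{eq:epschoice} yields
\[
\|\hat\mu-\mu(z)\|\le\|Q'\|\,\|\hat x-x\|+\|p\|\le\frac{b^2\Delta}4\sqrt n.
\]
By \eqref{eq:robust}, $Q'+\Diag(\hat\mu)\succ0$. Corollary~\ref{cor:certificate} shows that $(Q',c')$ has the asserted property.

Let $\Psi$ be the distance from $(Q,c)$ to the set of instances without this property. We have shown that $\Psi\ge\eps$ w.h.p. The function $\Psi$ is $1$-Lipschitz with respect to $\dist$, so \eqref{eq:conc}, applied at the median, shows that $\Prob(\Psi\le\eps/2)$ is exponentially small in $n$. Any sufficiently small $\delta$ completes the proof.
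\end{proof}

\subsection{Inexactness below the Threshold}

\begin{lemma}\label{lem:lower}
In the model \eqref{eq:model}, $\liminf_{n\to\infty}\E\ell^*/n\ge V_0$ for all $\lambda\in\R$ and $\sigma>0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:SF},
\[
\frac{\E\ell^*}n\ge\E\min_{x\in F}\left\{\frac\lambda2\frac{\|x\|^2}n-\sqrt{\sigma^2+\frac{\|x\|^2}n}\;\frac{\xi^Tx}n\right\}.
\]
Fix $\xi$, and let $\mathcal W_n$ be the $1$-Wasserstein distance between the empirical law of its entries and $N(0,1)$. We can couple a uniformly random index $i$ with a standard normal $g$ so that $\E|g-\xi_i|=\mathcal W_n$. For any $x\in F$, the triple $(g,x_i,0)$ is feasible in \eqref{eq:V}. The expression in braces is therefore at least $V_0-\sqrt{1+\sigma^2}\,\mathcal W_n$. Since $\E\mathcal W_n\to0$, the result follows.
\end{proof}

\begin{theorem}\label{thm:inexact}
Consider the model \eqref{eq:model} with $\sigma>0$ and $\lambda<\lambda_c(\sigma)$. There is $\delta>0$ such that, for all large $n$, with probability at least $1-e^{-\delta n}$,
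\[
\ell^*-\ell^*_k\ge\delta n\qquad\text{for all }1\le k\le\delta n.
\]
In particular, $\ell^*-\ell^*_{RS}\ge\delta n$.
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:strict}, $\eps_0=(V_0-V)/3$ is positive. Lemma~\ref{lem:lower} and \eqref{eq:conc} give $\ell^*/n\ge V_0-\eps_0$ with exponentially small failure probability. Theorem~\ref{thm:value} gives $\ell^*_k/n\le V+\eps_0$ for all $k\le\alpha n$, also with exponentially small failure probability. On both events, the gap is at least $\eps_0n$.
\end{proof}

\section{Examples and Discussion}\label{sec:examples}

This section illustrates the threshold and examines the range just below it.

\subsection{Examples}

\begin{example}
The threshold curve can be traced by varying $t_c$ in \eqref{eq:threshold}. Approximate quadrature, which plays no role in the proofs, gives $(\sigma,\lambda_c)\approx(1.2,1.9)$ for $t_c=1$ and $(\sigma,\lambda_c)\approx(7.8,0.9)$ for $t_c=0.1$. These values place $(\lambda,\sigma)=(1,8)$ in the exact range and $(\lambda,\sigma)=(1,1)$ in the inexact range. The Hessian has the same distribution in both cases. Its limiting fraction of negative eigenvalues is $\frac13-\frac{\sqrt3}{4\pi}$, or about one fifth.
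\end{example}

\begin{example}
The point with $x=0$ and $X_{ij}=-\operatorname{sign}(Q_{ij})$ satisfies \eqref{eq:rlt}. Hence $\ell^*_R\le-\frac12\sum_{i,j}|Q_{ij}|$, which is of order $-n^{3/2}$ in the model \eqref{eq:model}. By Theorem~\ref{thm:value}, $\ell^*_R<\ell^*_{RS}$ w.h.p. In the classification of~\cite{QY}, a random instance therefore lies w.h.p. in the class with $\ell^*_R<\ell^*_{RS}=\ell^*$ if $\lambda>\lambda_c(\sigma)$, and in the class with $\ell^*_R<\ell^*_{RS}<\ell^*$ if $\lambda<\lambda_c(\sigma)$. Sampling from \eqref{eq:model} is thus a randomized method for generating large dense instances of either class.
\end{example}

\subsection{Discussion}

Just below the threshold, the relaxations fail even though nearly optimal solutions remain easy to find. Let $t_0>0$ be the unique solution of $\sigma^2t=\E(|g|-t)_+$, and put $\lambda_0(\sigma)=\Lambda(t_0)$.

\begin{proposition}\label{prop:window}
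We have $\lambda_0(\sigma)<\lambda_c(\sigma)$. In the model \eqref{eq:model} with $\lambda>\lambda_0(\sigma)$,
\[
\ell^*/n\to V_0\qquad\text{and}\qquad(\ell^*-\ell^*_{RS})/n\to V_0-V
\]
in probability.
\end{proposition}
\begin{proof}
Since $\E(|g|-t)_+=f'(t)-t(1-f(t))$, we have
\[
A(t)^2-f(t)=t\left(\sigma^2t-\E(|g|-t)_+\right).
\]
Thus $f(t)<A(t)^2$ if and only if $t>t_0$. If $\beta$ attains $T(t_c)$, then \eqref{eq:Tstat} gives $A(t_c)^2=t_c^2T(t_c)\ge t_c^2f(t_c)/\beta^2>f(t_c)$. Hence $t_c>t_0$ and $\lambda_c>\lambda_0$.

Let $\lambda>\lambda_0$, and take a minimizer for $V_0$. Define $\tau$, $Z$, and $a$ as in the proof of Lemma~\ref{lem:regular}. The derivation of \eqref{eq:pointwise} used only laws with $r=0$, so it applies here. If $a\le0$, then $x=\operatorname{sign}(g)$ and $\lambda\le\E|g|/\sqrt{1+\sigma^2}$, which contradicts Lemma~\ref{lem:Lambda}. Hence $a>0$ and $x=\eta(Z)$, where $\eta(u)=u/\max\{a,|u|\}$. With $t=a/\tau$, we get $a=A(t)$ and $\lambda=\Lambda(t)$. It follows that $t>t_0$ and $\E\eta'(Z)^2=f(t)/A(t)^2<1$.

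Proposition~\ref{prop:kkt} now gives $\ell^*/n\le V_0+\eps$ w.h.p. for every $\eps>0$. Lemma~\ref{lem:lower} and \eqref{eq:conc} give the matching lower bound. The second limit follows from Theorem~\ref{thm:value}.
\end{proof}

The feasible point in this proof is computed by the recursion of Lemma~\ref{lem:decomp}, which uses a number of matrix-vector products that does not depend on $n$. For $\lambda_0<\lambda<\lambda_c$ and fixed $\eps>0$, a solution within $\eps n$ of the optimum can therefore be found w.h.p. with $O(n^2)$ arithmetic operations. When $\eps$ is small, no relaxation (R$_k$) with $k=o(n)$ certifies this accuracy.

Our results also limit what the off-diagonal RLT inequalities can contribute. They may improve the bound substantially for a given $n$. In the model \eqref{eq:model}, however, their contribution is $o(n)$, and so is the combined contribution of all cuts involving $o(n)$ variables.

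\section{Concluding Remarks}\label{sec:conclusion}

For the Gaussian model \eqref{eq:model}, we located the boundary between exact and inexact SDP-RLT relaxations. It lies strictly inside the nonconvex range, and it is shared by the Shor relaxation and by every strengthening with valid inequalities in $o(n)$ variables. We also determined the common limit of the normalized bounds.

Several questions remain. We have not determined the probability of exactness at $\lambda=\lambda_c(\sigma)$ or the width of the transition for finite $n$. Our proofs use Gaussian entries and the independence of $Q$ from the gradient at the center of the box, so they do not cover generators that draw $Q$ and $c$ independently over $[0,1]^n$. Finally, higher levels of the sum-of-squares hierarchy impose constraints that involve all variables, and Theorem~\ref{thm:inexact} does not apply to them. It would be interesting to know whether any fixed level has a threshold smaller than $\lambda_c(\sigma)$.

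\end{document}
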